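# Screening and Sketching: When a Random Sketch Removes Selection Bias from Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched Gaussian process (GP) regression screens $p$ predictors down to $q$, compresses these to $m$ dimensions with a random matrix, and stacks the predictive distributions of several such fits. The same $n$ responses are used at every stage. This article asks what that reuse costs when the predictors lie on a noisy manifold. We show that the cost is governed by the sketching dimension. For every screening rule that retains the manifold coordinates, the stacked predictive distribution is consistent if $m\log(ep/q)=o(n)$, however large $q$ is. The threshold is sharp. When $m\log(p/q)$ is of order $n$, marginal screening shrinks the predictive mean and variance by an explicit factor. Without the sketch, the GP on $q\gg n$ screened predictors is inconsistent and overconfident, although it is consistent if the screening uses an independent sample. Sketching therefore turns an inconsistent procedure into a consistent one. The results cover exponential and squared exponential kernels, data-driven tuning on a compact set, and arbitrary stacking weights. They require $m\to\infty$ and exclude the dimensions $m\asymp n^{1/j}$, $j=1,2,\dots$

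## 1 Introduction

This article concerns predictive inference from a high-dimensional predictor that is first screened and then sketched. Gailliot, Kal, Peng and Guhaniyogi [10] propose such a procedure, called SkGP. It keeps the $q$ predictors most strongly associated with the response, multiplies them by random $m\times q$ matrices, fits a GP to each sketch, and stacks the fits.

We use a regression framework modelled on their simulations. Let $t_1,\dots,t_n$ be i.i.d. from a law $G$ with compact support $\mathcal O\subset\mathbb R^D$, such as a swiss roll or a torus. We observe

$$y_i=f_0(t_i)+\epsilon_i,\qquad x_i=(t_i,0)+\delta q^{-1/2}\eta_i\in\mathbb R^p, \tag{1}$$

where $\epsilon_i\sim N(0,\xi_0^2)$ and $\eta_i\sim N(0,I_p)$, all independently. The function $f_0$ is continuous with $\int f_0\,dG=0$, and we write $\sigma^2=\operatorname{Var}(y_i)$. The quantities $D,G,f_0$ and $\xi_0,\delta>0$ are fixed, while $m\le q\le p$ depend on $n$. Thus the noise in $q$ coordinates has length about $\delta$, comparable to the size of the manifold.

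Almost all retained predictors are pure noise, chosen because they happen to resemble the response in the training sample. The GP is then fitted to that sample. Does this damage prediction, and does the sketch affect the damage?

Existing theory for GP regression on manifolds [12, 18, 20] has no screening step. The analysis in [10] takes the sketching matrix, which includes the screening, to be independent of the predictor noise. Mukhopadhyay and Dunson [16] study screening followed by projection in generalized linear models, assuming that the selection concentrates on few models. Mazumder [15] computes the population loss from sketching screened features.

A separate literature studies selection bias without sketching. It is well known that screening on the full sample invalidates cross-validation [1]. For least squares with $q=o(n)$, Fan, Guo and Hao [8] bound the relative underestimation of the noise variance by $O_P(q\log p/n)$, and they remove it by sample splitting. General bounds control selection bias through the information carried by the selected object [2, 17]. Here that information can be of order $q\log(p/q)$, which is far too large when $q>n$.

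We replace $q$ by $m$ in this cost, show that the resulting threshold is exact, and identify the limiting predictions at and beyond it. Two earlier ideas are related. Random projections are known to limit disclosure in the sense of differential privacy [4]. Our treatment of the kernel builds on the observation that its high-degree part acts as a nugget in high dimensions [6, 11].

Section 1.1 describes the empirical findings behind the question. Section 2 specifies the procedure and states the results. Section 3 concludes, and the Appendix contains the proofs.

### 1.1 A Puzzle in the Published Experiments

In the swiss roll experiment of [10], with $p=2000$ and the lowest noise, SkGP has mean squared prediction error 0.24. A GP on the same screened predictors has error 1.06, even though a sketch can only discard information. The error of SkGP also rises once $m$ passes a moderate value.

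At the highest noise, the error of SkGP grows from 1.45 to 3.94 as $p$ goes from 2000 to 10000, with $q=1000$ throughout. If screening kept the manifold coordinates and were independent of the noise, the error would not depend on $p$ at all. The results below provide one mechanism that is qualitatively consistent with all three findings.

## 2 Stacked Gaussian Process Regression after Screening

### 2.1 The Screening Rule and the Sketching Matrix

A *screening rule* is any function of the training data, possibly randomized, that returns a set $\mathcal I\supseteq\{1,\dots,D\}$ of $q$ indices. We thus grant that the manifold coordinates are kept. Two standard rules choose the other $q-D$ indices as follows.

- *Covariance screening* keeps the largest values of $|\sum_i(y_i-\bar y)x_{ij}|$, as in [9]. For this rule put $J=1$.
- *Spline screening* keeps the smallest residual sums of squares in the regression of $y$ on splines in $\sqrt q\,x_{\cdot j}/\delta$, as in [7, 10]. The spline space is fixed, has dimension $J+1$, and contains the affine functions.

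A sketching matrix $R$ is obtained by orthonormalizing the rows of an independent $m\times q$ Gaussian matrix. The sketched predictor is

$$z=\sqrt{q/m}\,Rx_{\mathcal I}=At+\delta m^{-1/2}R\eta_{\mathcal I}, \tag{2}$$

where $A$ consists of the first $D$ columns of $\sqrt{q/m}\,R$. As $m\to\infty$ we have $A^TA\to I$ in probability, and the noise at a new point still has length about $\delta$. The sketch therefore does not reduce the noise relative to the manifold. The choice $m=q$ preserves all distances and gives the unsketched GP.

### 2.2 Posterior Predictive Distributions and Stacking

The correlation kernel is $\varphi(|z-\tilde z|^2)$, with $\varphi(r)=e^{-\theta\sqrt r}$ or $\varphi(r)=e^{-\theta r}$. Let $C$ be the training correlation matrix, $c$ the vector of correlations with a new point, and $\psi^2$ the signal-to-noise ratio. Under the conjugate prior of [10], the predictive distribution is Student $t$ with $n$ degrees of freedom. Its location and squared scale are

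$$\hat\mu=\psi^2c^T(I+\psi^2C)^{-1}y,\qquad \hat s^2=\hat\xi^2(1+\Lambda),$$

where

$$\hat\xi^2=n^{-1}y^T(I+\psi^2C)^{-1}y,\qquad \Lambda=\psi^2-\psi^4c^T(I+\psi^2C)^{-1}c.$$

A fixed number $K$ of independent sketches gives predictive distributions $p_k$, with parameters $(\hat\mu_k,\hat s_k^2)$, and the stack is $\tilde p=\sum_kw_kp_k$. Each pair $(\theta_k,\psi_k^2)$ lies in a fixed compact set $\Theta\subset(0,\infty)^2$, and $w$ lies in the simplex. Both may depend arbitrarily on the training data and the sketches.

### 2.3 Theoretical Analysis

The analysis establishes two claims.

**(A)** A small sketch removes the selection bias of every screening rule.

**(B)** A larger sketch lets marginal screening write the response into the training predictors.

Throughout, $(t,x,y)$ without a subscript is a new observation from (1). Limits are in probability over the training data, the sketches and this observation.

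**Definition.** The stack is *consistent* if the total variation distance between $\tilde p$ and $N(f_0(t),\xi_0^2)$ tends to zero. The dimension $m$ is *regular* if $m\to\infty$ and, for each integer $j\ge1$, the ratio $m^j/n$ tends to $0$ or to $\infty$.

For example, $m\asymp\log n$, $m\asymp n^{2/3}$, $m\asymp n/\log n$ and $m\gg n$ are all regular. The excluded dimensions are those associated with multiple descent in kernel regression [11, 14].

To support (A), let $\mathbb P_R$ be the law of $(t_i,z_i,y_i)_{i\le n}$ given $R$. Let $\mathbb Q_R$ be the law of one new triple $(t,z,y)$ given $R$.

**Lemma 2.1.** *For every screening rule and all $n,p,q,m$,*

$$\mathbb E\,\mathrm{KL}(\mathbb P_R\,\|\,\mathbb Q_R^{\otimes n})\le\frac mq\log\binom pq\le m\log(ep/q).$$

*If $m\to\infty$ and $p/q\to\infty$, covariance screening attains this bound up to a factor $1+o(1)$.*

To support (B), the next lemma describes how covariance screening distorts the sample.

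**Lemma 2.2.** *Use covariance screening with $p/q\to\infty$, $m\to\infty$ and $m=o(\min(n,q))$. The joint law of $A$ and the sketched training sample is within $o(1)$ in total variation of a law under which*

$$z_i=At_i+\delta m^{-1/2}\{g_i+(y_i-\bar y)v\}.$$

*Here the $g_i$ are i.i.d. $N(0,I_m)$, and $(g_i)_i$, $(t_i,y_i)_i$ and $(A,v)$ are independent. Moreover, $A^Tv/|v|\to0$ and $|v|^2\sim2m\log(p/q)/(n\sigma^2)$.*

Up to a common translation, the training sample looks like an i.i.d. sample in which one coordinate of $z$ is a noisy copy of $y$. Held-out folds contain that coordinate, but new observations do not.

Both claims rest on one further lemma. Let $\mathbb Q_{A,v}$ be the law of $(t,z,y)$ when

$$z=At+\delta m^{-1/2}\tilde g,\qquad \tilde g=g+yv,\qquad g\sim N(0,I_m).$$

**Lemma 2.3.** *Let $m$ be regular. Let $A$ and $v$ be deterministic, with $A^TA\to I$, $A^Tv\to0$, $|v|^2\to b<\infty$ and $m|v|^2=o(n)$. Suppose the training sample has a law $\mathbb P$ with $\mathrm{KL}(\mathbb P\|\mathbb Q_{A,v}^{\otimes n})=o(n)$, and the new point is drawn independently from $\mathbb Q_{A,v}$. Put $a=(1+b\xi_0^2)^{-1}$. Then, for any data-dependent $(\theta,\psi^2)\in\Theta$,*

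$$\hat\mu-a\{f_0(t)+\xi_0^2v^T\tilde g\}\to0,\qquad \hat s^2\to a\xi_0^2.$$

Lemmas 2.1 and 2.3 give claim (A).

**Theorem 2.4.** *Let $m$ be regular. If $m\log(ep/q)=o(n)$, the stack is consistent for every screening rule. If $\mathcal I$ is independent of the training sample, the stack is consistent without this condition, and in particular when $m=q$.*

Lemmas 2.2 and 2.3 give the behavior at the threshold.

**Theorem 2.5.** *Use covariance screening with $p/q\to\infty$ and regular $m$.*

*(i) Suppose $m=o(q)$ and $2m\log(p/q)/n\to\beta\in(0,\infty)$. Put $a=(1+\beta\xi_0^2/\sigma^2)^{-1}$. Then*

$$\hat\mu_k=af_0(t)+\xi_0\sqrt{a(1-a)}\,\zeta_k+o_P(1),\qquad \hat s_k^2\to a\xi_0^2.$$

*Given the training data, the sketches and $(t,y)$, the vector $(\zeta_1,\dots,\zeta_K)$ is centered Gaussian with covariance tending to $I_K$.*

*(ii) If $m\log(p/q)/n\to\infty$ and $\log(p/q)=o(n)$, then $\hat s_k^2\to0$.*

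The factor $a$ does not depend on the kernel, the tuning or $\delta$. With equal weights and large $K$, the limiting stack in (i) approaches $N(af_0(t),\,a(2-a)\xi_0^2)$. Stacking thus averages out the $\zeta_k$ but leaves the bias and part of the overconfidence. At $a=1/2$, a nominal 95% interval has limiting coverage at most about 78.5% for one sketch, and at most about 91% for a large equally weighted stack.

We next consider $m\gg n$, which includes the unsketched GP. Suppose $q/p\to\rho\in(0,1)$, and let $c_\rho$ be the upper $\rho$-quantile of $\chi_J^2$. Define

$$\kappa=J^{-1}\mathbb E(\chi_J^2\mid\chi_J^2>c_\rho)>1,\qquad \nu=1+\psi^2\{1-\varphi(2\delta^2)\},$$

$$L(t,t')=-2\delta^2\varphi'(|t-t'|^2+2\delta^2).$$

Let the function $a(\cdot)$ solve

$$a(t)+\frac{(\kappa-1)\psi^2\xi_0^2}{\nu\sigma^2}\int L(t,t')a(t')\,dG(t')=1, \tag{3}$$

and put $\bar a=\int a\,dG$. The kernel $L$ is smooth, positive and positive definite. Hence the solution is unique, it is smooth in $(t,\theta,\psi^2)$, and $0<\bar a<1$.

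**Theorem 2.6.** *Use covariance or spline screening with $q/p\to\rho\in(0,1)$ and $m/n\to\infty$. For any data-dependent $(\theta,\psi^2)\in\Theta$,*

$$\hat\mu-a(t)f_0(t)\to0,\qquad \hat s^2-\bar a\,\xi_0^2\to0.$$

*Moreover, $n^{-1}\log\{\det(I+\psi^2C)^{-1/2}\hat\xi^{-n}\}\to-\frac12\log(\bar a\xi_0^2)$ uniformly on $\Theta$.*

The expression in braces is the marginal likelihood, up to a factor depending only on $n$. Maximizing it asymptotically minimizes $\bar a$, so it selects the most overconfident model in $\Theta$.

**Corollary 2.7.** *Use covariance screening with $q/n\to\infty$, $p\ge2q$, $\log p=o(n)$ and regular $m$. The stack is consistent if and only if*

$$m\log(p/q)=o(n).$$

For instance, take $q=n^2$, $p=10q$ and either marginal rule. The GP on the screened predictors is inconsistent by Theorem 2.6. The same GP on a sketch of dimension $n^{2/3}$ is consistent by Theorem 2.4.

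## 3 Conclusion and Future Work

In model (1), the sketch is what permits screening and fitting on the same sample. The number of retained predictors may greatly exceed $n$, provided that $m\log(ep/q)$ is small relative to $n$. Cross-validation performed after screening is a poor guide to $m$, since its held-out points share the distortion in Lemma 2.2.

The results are asymptotic, and we report no new experiments. The limit theorems do not cover $m\asymp n^{1/j}$, a growing number of sketches, or tuning parameters that leave every compact set. The constant in Theorem 2.5 is proved only for covariance screening. Correlated noise and manifolds spread over many coordinates, both relevant to images, are natural next cases.

## Appendix

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms. Let $H$ be the $n\times p$ matrix with rows $\eta_i$, and put $u=(y-\bar y\mathbf 1)/|y-\bar y\mathbf 1|$.

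### Preliminaries

*Two inequalities.* For any event $E$,

$$\mathbb P(E)\log\{1/\mathbb Q(E)\}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log2. \tag{A.1}$$

Let $e_l$ be a coordinate vector. Then $R^TRe_l$ is the sum of $|Re_l|^2e_l$ and a vector of length at most $|Re_l|$ whose direction is uniform in $e_l^\perp$. Since $\mathbb E|Re_l|^2=m/q$, any fixed matrix $M$ with $q$ columns satisfies

$$\mathbb E\|MR^TA\|_F^2\le\sum_{l\le D}|Me_l|^2+\frac{D\|M\|_F^2}{q-1}. \tag{A.2}$$

*Covariance screening.* The vector $\ell=H^Tu$ is standard Gaussian. It is independent of $(t_i,y_i)_i$ and of $(I-uu^T)H$, and it determines $\mathcal I$. Hence

$$H_{\mathcal I}R^T=(I-uu^T)\tilde H+uh^T,\qquad h=R\ell_{\mathcal I}, \tag{A.3}$$

where $\tilde H$ is an $n\times m$ standard Gaussian matrix, and $\tilde H$, $\ell$, $R$ and $(t_i,y_i)_i$ are independent.

Suppose $p/q\to\infty$ and $m\to\infty$. The selection threshold for $\ell_j^2$ is $(2+o_P(1))\log(p/q)$, and the mean excess over it is bounded. Also, $|h|^2/|\ell_{\mathcal I}|^2$ has mean $m/q$ and relative variance at most $2/m$. Therefore

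$$\hat\kappa:=\frac1q\sum_{j\in\mathcal I,\,j>D}\ell_j^2\sim2\log(p/q),\qquad |h|^2\sim m\hat\kappa. \tag{A.4}$$

*Expansion of the kernel.* Both kernels are Gaussian mixtures: $\varphi(r)=\int e^{-sr}\pi(ds)$ for a probability measure $\pi$ on $(0,\infty)$. Changing $\theta$ only dilates $z$, so the constants below are uniform on $\Theta$.

Put $z'=(A^TA)^{-1/2}A^Tz$. Let $z''$ be the component of $z$ orthogonal to the range of $A$, and put $\omega=(z',|z''|)$. Expanding $e^{2s z''^T\tilde z''}$ gives

$$\psi^2\varphi(|z-\tilde z|^2)=\sum_{j\ge0}k_j(\omega,\tilde\omega)(z''^T\tilde z'')^j,$$

$$k_j(\omega,\tilde\omega)=\psi^2\int\frac{(2s)^j}{j!}e^{-s(|z'-\tilde z'|^2+|z''|^2+|\tilde z''|^2)}\pi(ds).$$

Each $k_j$ is a smooth positive definite kernel on $\mathbb R^D\times(0,\infty)$. Let $\phi_j$ be its feature map. The full kernel then has feature map

$$\Phi(z)=\bigoplus_{j\ge0}\phi_j(\omega)\otimes z''^{\otimes j}.$$

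We call the summands *blocks*. As $|z''|\to\delta$, block $j$ has squared norm tending to $\psi^2\gamma_j$, where

$$\gamma_j=\int e^{-2s\delta^2}\frac{(2s\delta^2)^j}{j!}\pi(ds),\qquad\sum_j\gamma_j=1.$$

Fix a compact convex neighborhood $\Omega$ of $\mathcal O\times\{\delta\}$ in $\mathbb R^D\times(0,\infty)$.

For continuous $f$ on $\mathcal O$, there are uniformly bounded functions $[f]=[f]_n$ of $\omega$ with two properties.

- They lie in the reproducing kernel spaces of $k_0$ and $k_1$, with norms growing as slowly as we wish.
- We have $[f](\omega)-f(t)\to0$ whenever $\omega-(t,\delta)\to0$.

To construct them, extend $f$ continuously with compact support, and approximate it uniformly by finite combinations of Gaussian bumps in $z'$ of a fixed, sufficiently large width. Then multiply by the $\pi$-average of $e^{s(\delta^2-|z''|^2)}$ over a compact set of values of $s$ with positive mass.

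*Variational formulas.* Write $F(z)=\langle F,\Phi(z)\rangle$. Inside $|\cdot|$ or a matrix product, $F$ denotes the vector $(F(z_i))_i$. Let $\hat F$ minimize $|y-F|^2+\|F\|^2$. The minimum is $n\hat\xi^2$, and

$$\hat\mu=\hat F(z),\quad \|\hat F\|\le|y|,\quad \Lambda=\langle\Phi(z),S\Phi(z)\rangle,\quad S=\Big(I+\sum_i\Phi(z_i)\otimes\Phi(z_i)\Big)^{-1}.$$

For a closed subspace $V$, let $\Phi^\perp$ be the projection of $\Phi$ on $V^\perp$. Let $\Gamma$ be the Gram matrix of the $\Phi^\perp(z_i)$, and put $B=(I+\Gamma)^{-1}$. For $r\in\mathbb R^n$,

$$r^TBr=\min_{F\perp V}\{|r-F|^2+\|F\|^2\}. \tag{A.5}$$

The component $\hat F_V$ therefore minimizes $(y-F)^TB(y-F)+\|F\|^2$ over $V$, again with minimum $n\hat\xi^2$. Put $\mathcal E(\chi)=\chi^TB\chi+\|\chi\|^2$. For any $F^\circ\in V$, the normal equation gives

$$\mathcal E(\chi)=(y-F^\circ)^TB\chi-\langle F^\circ,\chi\rangle,\qquad\chi=\hat F_V-F^\circ. \tag{A.6}$$

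Suppose the new point satisfies

$$\|\mathbb E\,\Phi^\perp(z)\otimes\Phi^\perp(z)\|=o(1/n),\qquad\|\Phi^\perp(z)\|^2\to\nu-1, \tag{A.7}$$

for some $\nu\ge1$. Then $F(z)\to0$ for any $F\perp V$ that is independent of $z$ and has $\|F\|^2=O_P(n)$. In particular, $\hat\mu-\hat F_V(z)\to0$.

The operator $I-S$ is positive with trace at most $n$, so (A.7) also gives $\langle\Phi^\perp,S\Phi^\perp\rangle\to\nu-1$. By the Schur complement formula, the corresponding quadratic form for the $V$-component of $\Phi(z)$ is

$$\Lambda_V=\sup\{\chi(z)^2:\chi\in V,\ \mathcal E(\chi)\le1\}.$$

By Cauchy–Schwarz, $1+\Lambda\to\nu$ as soon as $\Lambda_V\to0$.

### Proof of Lemma 2.1

Condition on $(t_i,y_i)_i$. For each fixed set $I$, the matrix $H_I$ is standard Gaussian. By a union bound, $H_{\mathcal I}$ has density at most $\binom pq$ with respect to the standard Gaussian law. Its divergence from that law is thus at most $\log\binom pq$.

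We now use the argument behind Han's inequality [13]. Complete $R$ to a uniformly distributed orthogonal matrix $O$. Let $d_j$ be the divergence from the standard Gaussian of the first $j$ columns of $H_{\mathcal I}O^T$ given $O$, averaged over $O$. Rotation invariance gives $d_q\le\log\binom pq$.

By the chain rule, $d_{j+1}-d_j$ is the average conditional divergence of one column given $j$ others. The rows of $O$ are exchangeable, and by convexity further conditioning can only increase this average. The increments are therefore nondecreasing, so $d_m\le(m/q)d_q$. By (2), this proves the upper bound.

For sharpness, consider the statistic $\sqrt m\sum_iu_i(z_i-At_i)/\delta$. It is $N(0,I_m)$ under $\mathbb Q_R^{\otimes n}$, and it equals $h$ under covariance screening. Let $E$ be the event that its squared length exceeds $(1-\varepsilon)2m\log(p/q)$. By (A.4), $\mathbb P_R(E)\to1$. The chi-squared Chernoff bound gives

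$$\mathbb Q_R^{\otimes n}(E)\le\exp\{-(1-\varepsilon-o(1))m\log(p/q)\}.$$

Apply (A.1) and let $\varepsilon\to0$. ∎

### Proof of Lemma 2.2

We use the following result of [5]. If $k$ is fixed and $m=o(q)$, then $\sqrt q$ times an $m\times k$ block of a uniform $q\times q$ orthogonal matrix is within $o(1)$ in total variation of a standard Gaussian matrix.

Given $\ell$, apply this to the first $D$ coordinate directions together with the direction of the remaining part of $\ell_{\mathcal I}$. The first $D$ entries of $\ell$ shift $h$ by a vector of length $O_P(\sqrt{m/q})$, which is negligible. Up to $o(1)$ in total variation, $h$ is therefore $N(0,\hat\kappa I_m)$ given $(\ell,A)$.

Given $\ell$, draw $v\sim N(0,(\hat\kappa-1)I_m/(n\sigma^2))$ independently, and replace $h$ by

$$\tilde H^Tu+|y-\bar y\mathbf 1|\,v.$$

Given $\ell$ and $y$, this vector is centered isotropic Gaussian and is independent of $(I-uu^T)\tilde H$. Its variance is $\hat\kappa\{1+O_P(n^{-1/2})\}$ in each coordinate. The replacement thus has conditional divergence $O_P(m/n)\to0$.

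Now (A.3) becomes $\tilde H+(y-\bar y\mathbf 1)v^T$, which is the stated representation. The claims about $v$ follow from (A.4) and $m\to\infty$. Since $\hat\kappa\to\infty$, this coupling also satisfies

$$h/|h|-v/|v|\to0. \tag{A.8}$$

∎

### Proof of Lemma 2.3

*Step 1: deterministic tuning suffices.* Both $\hat\mu$ and $\hat s^2$ have Lipschitz constant $O_P(n^2)$ on $\Theta$. We may therefore round $(\theta,\psi^2)$ to a grid of mesh $n^{-3}$. Conditioning on the rounded value increases the divergence of the training sample by $O(\log n)$ on average. By Markov's inequality, the conditional divergence is $o(n)$ outside an event of vanishing probability. It is thus enough to treat deterministic tuning sequences, and we may assume that they converge.

*Step 2: an approximating function.* Put $a_n=(1+|v|^2\xi_0^2)^{-1}$. Under $\mathbb Q_{A,v}$, Gaussian conditioning gives

$$y=\mu+\epsilon^*,\qquad\mu=a_n\{f_0(t)+\xi_0^2v^T\tilde g\},$$

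where $\epsilon^*\sim N(0,a_n\xi_0^2)$ is independent of $(t,z)$. Also $\omega-(t,\delta)\to0$. Let $d=\xi_0^2\sqrt m\,v''/\delta$, so that $|d|^2=o(n)$, and set

$$F^\circ(z)=a_n\{[f_0](\omega)+[1](\omega)\,d^Tz''\}.$$

We can arrange that $\|F^\circ\|^2=o(n)$. Since $v-v''\to0$, the difference $F^\circ(z)-\mu$ tends to zero. It is also uniformly sub-Gaussian.

*Step 3: a subspace of dimension $o(n)$ satisfying (A.7).* Let $j_0\in\{0,1,\dots,\infty\}$ be the supremum of the integers $j$ with $m^j=o(n)$. Put $\nu=1+\psi^2\sum_{j>j_0}\gamma_j$. Fix an integer $j_1$ and divide the blocks into three groups.

- On $\{\omega\in\Omega\}$, the blocks $j\le\min(j_0,j_1)$ lie within $1/j_1$ of a subspace of dimension $O(m^{\min(j_0,j_1)})=o(n)$. This holds because each $\phi_j(\Omega)$ is compact.
- Let $U_2$ consist of the blocks $j_0<j\le j_1$, multiplied by $1\{\omega\in\Omega\}$. For independent copies, $\mathbb E(z''^T\tilde z'')^{2j}=O(m^{-j})$. By regularity, the squared Hilbert–Schmidt norm of $\mathbb E\,U_2\otimes U_2$ is $o(1/n)$.
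- The blocks $j>j_1$ have mean square tending to $\psi^2\sum_{j>j_1}\gamma_j$.

Let $j_1\to\infty$ slowly. We obtain $\Phi=U_1+U_2+U_3$, where $U_1$ lies in a subspace $V_1$ of dimension $o(n)$, $\|U_2\|^2\to\nu-1$, and

$$n\|\mathbb E\,U_2\otimes U_2\|_{HS}^2+\mathbb E\|U_3\|^2\le\varepsilon_n\to0.$$

The second-moment operators of $U_2$ and $U_3$ together have at most $(\varepsilon_n^{1/2}+\varepsilon_n^{3/4})n$ eigenvalues above $\varepsilon_n^{1/4}/n$. Let $V$ be spanned by the corresponding eigenvectors, by $V_1$ and by $F^\circ$. Then $\dim V=o(n)$, and the first part of (A.7) holds. The second part follows from

$$\mathbb E\|\mathrm{proj}_VU_2\|^2\le\sqrt{\dim V}\,\|\mathbb E\,U_2\otimes U_2\|_{HS}\to0.$$

*Step 4: exponentially likely events.* Let $\Pi$ project $\mathbb R^n$ on $\{B^{1/2}\chi:\chi\in V\}$. Fix $\varepsilon>0$. Under $\mathbb Q_{A,v}^{\otimes n}$, each of the following fails with probability exponentially small in $n$.

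(a) $|y|^2\le2\sigma^2n$ and $|F^\circ-\mu|^2\le\varepsilon n$.

(b) $|\operatorname{tr}B-n/\nu|\le\varepsilon n$.

(c) $|\epsilon^{*T}B\epsilon^*-a_n\xi_0^2\operatorname{tr}B|\le\varepsilon n$ and $|\Pi B^{1/2}\epsilon^*|^2\le\varepsilon n$.

(d) Every $F$ with $\|F\|\le\varepsilon\sqrt n$ satisfies $\mathbb E\min(1,|F(z)|)\le n^{-1}\sum_i|F(z_i)|+(4\psi+1)\varepsilon$.

Part (a) is Chernoff's bound. For its second assertion, Step 2 gives $\mathbb E\exp\{c_0(F^\circ-\mu)^2\}\to1$ for a small fixed $c_0>0$.

For (b), (A.7) gives $\mathbb E\|\Gamma-(\nu-1)I\|_F^2=o(n)$, so $\mathbb E\operatorname{tr}B=n/\nu+o(n)$. Replacing one observation changes $B$ by a matrix of rank at most two and norm at most one. McDiarmid's inequality then applies.

Part (c) is concentration of Gaussian quadratic forms given the design, since $\|B\|\le1$ and $\Pi$ has rank $o(n)$. Part (d) follows from McDiarmid's inequality, symmetrization and contraction, because the ball has Rademacher complexity at most $\psi\varepsilon$ [3].

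By (A.1), all four statements hold with probability tending to one under $\mathbb P$.

*Step 5: conclusion.* We first show that any random $\chi\in V$, independent of the new point, satisfies

$$\mathcal E(\chi)=o_P(n)\quad\Longrightarrow\quad\chi(z)\to0. \tag{A.9}$$

Indeed, (A.5) provides $F\perp V$ with $|\chi-F|^2+\|\chi-F\|^2=\mathcal E(\chi)$. Then (d) gives $(\chi-F)(z)\to0$, and (A.7) gives $F(z)\to0$.

For $\chi=\hat F_V-F^\circ$, equation (A.6) together with (a) and (c) yields

$$\mathcal E(\chi)^{1/2}\le|\Pi B^{1/2}(y-F^\circ)|+\|F^\circ\|=o_P(\sqrt n).$$

Hence $\hat\mu-\mu\to0$. The same bound, with (a), (b) and (c), gives

$$\hat\xi^2=n^{-1}\epsilon^{*T}B\epsilon^*+o_P(1)\to a\xi_0^2/\nu.$$

Finally, given the training data, draw $\chi\in V$ with density proportional to $e^{-\mathcal E(\chi)/2}$. Then $\mathcal E(\chi)$ has mean $\dim V=o(n)$, so $\chi(z)\to0$ by (A.9). Given the data and $z$, the variable $\chi(z)$ is $N(0,\Lambda_V)$. Thus $\Lambda_V\to0$, so $1+\Lambda\to\nu$ and $\hat s^2\to a\xi_0^2$. ∎

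### Proof of Theorem 2.4

We have $\mathbb Q_R=\mathbb Q_{A,0}$. By Lemma 2.1 and Markov's inequality, $\mathrm{KL}(\mathbb P_R\|\mathbb Q_R^{\otimes n})=o_P(n)$. If $\mathcal I$ is independent of the training sample, this divergence is zero.

In either case, apply Lemma 2.3 conditionally on $R$, with $v=0$. It gives $\hat\mu_k-f_0(t)\to0$ and $\hat s_k^2\to\xi_0^2$. Each of the $K$ components is therefore consistent in total variation, and so is every mixture of them. ∎

### Proof of Theorem 2.5

(i) The assumptions imply $m=o(n)$. Use the coupling of Lemma 2.2, under which $|v|^2\to b=\beta/\sigma^2$. Translate all points by $\delta m^{-1/2}\bar yv$, which does not change the predictions. Given $(A,v)$, the training sample now has law $\mathbb Q_{A,v}^{\otimes n}$.

The new point has $\tilde g=g+\bar yv$, where $g=R\eta_{\mathcal I}$ is standard Gaussian. Since $\bar yv\to0$, this shift is negligible in total variation. Given $t$, the density of $N(0,I)$ with respect to the law of $\tilde g$ under $\mathbb Q_{A,v}$ is at most

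$$(1+|v|^2\xi_0^2)^{1/2}\exp\{f_0(t)^2/(2\xi_0^2)\}.$$

This is bounded, so the conclusions of Lemma 2.3 hold at the actual new point.

By (A.8), $v^Tg=\sqrt b\,\zeta+o_P(1)$, where $\zeta=h^TR\eta_{\mathcal I}/|h|$. The stated expansion follows because $a\xi_0^2\sqrt b=\xi_0\sqrt{a(1-a)}$.

The conditional covariance of $(\zeta_k)$ is the Gram matrix of the unit vectors $R_k^Th_k/|h_k|$. Each has a component of size $O_P(\sqrt{m/q})$ along $\ell_{\mathcal I}$. Their remaining components have independent uniform directions in $\ell_{\mathcal I}^\perp$. The Gram matrix therefore tends to $I_K$.

(ii) By (A.2), $|A^Th|^2=O_P(\hat\kappa)$, so $|h''|^2\sim m\hat\kappa$. Put

$$d=\frac{\sqrt m\,|y-\bar y\mathbf 1|}{\delta|h''|^2}\,h'',\qquad F(z)=[1](\omega)\,d^Tz''.$$

Then $|d|^2=O_P(n/\hat\kappa)$, so we can arrange that $\|F\|^2=o_P(n)$. By (A.3), $d^Tz_i''$ equals $y_i-\bar y$ plus a Gaussian error with conditional variance $O_P(n/(m\hat\kappa))\to0$.

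Since $\hat\kappa=o_P(n)$, (A.3) also gives $n^{-1}\sum_i|\omega_i-(t_i,\delta)|^2\to0$. Hence $|y-F|^2=o_P(n)$, and

$$\hat s^2\le(1+\psi^2)\,n^{-1}(|y-F|^2+\|F\|^2)\to0.\qquad∎$$

### Proof of Theorem 2.6

*Step 1: the retained noise.* Let $W=\delta^{-2}(z_i''^Tz_l'')_{il}$ and $\omega_i^\circ=((A^TA)^{1/2}t_i,\delta)$. We show that

$$\|W-I-(\kappa-1)uu^T\|\to0,\qquad\sum_i|\omega_i-\omega_i^\circ|^2\to0. \tag{A.10}$$

Condition on $(t_i,y_i)_i$. We may assume $u_*:=\max_i|u_i|\to0$. Choose a basis $1,b_1,\dots,b_J$ of the spline space that is orthonormal under $N(0,1)$ and has $b_1(x)=x$.

For a standard Gaussian column $X$, put $\Xi_l=\sum_iu_ib_l(X_i)$. Then $\Xi$ converges in law to $N(0,I_J)$. The empirical Gram matrix of the basis tends to the identity, so either rule ranks columns by a score equal to $|\Xi|^2+o_P(1)$.

Break ties at random and condition on the largest discarded score, which tends to $c_\rho$. The retained noise columns are then i.i.d. Gaussian vectors conditioned on an event $E$ whose probability tends to $\rho$. In particular, they are uniformly sub-Gaussian. Put $\Sigma=\mathbb E(XX^T\mid E)$.

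Take any sequence of unit vectors $e\in\mathbb R^n$, and set $Y_1=\sum_ie_iX_i$ and $Y_2=\sum_ie_i(X_i^2-1)$. At most $1/u_*$ indices have $e_i^2>u_*$, and they contribute variance at most $u_*$ to each $\Xi_l$. Their centered contribution to $(Y_1,Y_2)$ is therefore asymptotically independent of $\Xi$ and of the remaining contribution.

By Lindeberg's theorem, the remaining contribution is asymptotically jointly Gaussian with $\Xi$, along subsequences. We have $\operatorname{Cov}(Y_1,\Xi_l)=e^Tu\,1\{l=1\}$, and the limiting event $\{|\Xi|^2>c_\rho\}$ is symmetric. Fourth moments are bounded, so

$$\mathbb E(Y_1^2\mid E)=1+(\kappa-1)(e^Tu)^2+o(1),\qquad\mathbb E(Y_2\mid E)=o(1).$$

Since $e$ was arbitrary,

$$\|\Sigma-I-(\kappa-1)uu^T\|\to0,\qquad\sum_i(\Sigma_{ii}-1)^2\to0.$$

Pass from $\Sigma$ to $q^{-1}H_{\mathcal I}H_{\mathcal I}^T$, and then to $m^{-1}H_{\mathcal I}R^TRH_{\mathcal I}^T$. The errors in operator norm are $O_P(\sqrt{n/q})$ and $O_P(\sqrt{n/m})$. These are the standard bounds for sub-Gaussian sample second moments and for random projection of an $n$-dimensional subspace [19]. Computing variances shows that the sums of squared diagonal errors are $O_P(n/q)$ and $O_P(n/m)$. The first $D$ columns contribute a positive matrix with trace $O_P(n/q)$.

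By (A.2), the noise components in the range of $A$ have total squared length $O_P(n/m)$. Removing them proves (A.10).

*Step 2: the kernel matrix.* Let $V$ be the space of block $0$, and put $C_j=(k_j(\omega_i,\omega_l))_{il}$. Writing $\circ$ for the entrywise product,

$$\Gamma=\sum_{j\ge1}\delta^{2j}C_j\circ W^{\circ j}.$$

We use Schur's inequality $\|M\circ M'\|\le\max_iM_{ii}\,\|M'\|$, valid for positive semidefinite $M$.

By (A.10) and $u_*\to0$, the rows of $W-I$ tend to zero uniformly in Euclidean norm. Bounding row sums gives $\|W^{\circ j}-I\|\to0$ for each $j\ge2$. Factoring out one copy of $W$ shows that the terms $j>j_1$ have total norm at most $\kappa\psi^2\sum_{j>j_1}\gamma_j+o_P(1)$.

Also $\gamma_0=\varphi(2\delta^2)$ and $\delta^2k_1((t,\delta),(t',\delta))=\psi^2L(t,t')$. It follows that

$$\big\|I+\Gamma-\nu I-(\kappa-1)\psi^2\big(u_iL(t_i,t_l)u_l\big)_{il}\big\|\to0. \tag{A.11}$$

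In particular, $B\succeq c_0I$ for a fixed $c_0>0$, with probability tending to one.

We next verify (A.7). At a new point and given $\omega$, the direction of $z''$ is uniform on the unit sphere of $\mathbb R^{m-D}$. On that sphere, the kernel of $\Phi^\perp$ is a power series in the inner product. It has no constant term, and its nonnegative coefficients sum to at most $\psi^2$.

Its eigenvalue on the constants is at most $\psi^2/(m-D)$. Every other eigenvalue has multiplicity at least $m-D$, and so obeys the same bound. Averaging over $\omega$ and using $m\gg n$ gives (A.7).

*Step 3: the predictive mean.* Put $\alpha_i=a(t_i)\epsilon_i/\nu$. The uniform law of large numbers on $\mathcal O\times\Theta$ gives

$$\frac1n\sum_lL(t,t_l)y_la(t_l)\epsilon_l\to\xi_0^2\int L(t,t')a(t')\,dG(t').$$

By (A.11) and (3), $(I+\Gamma)\alpha$ is within $o_P(\sqrt n)$ of the vector with entries

$$a(t_i)\epsilon_i+\{1-a(t_i)\}y_i=y_i-a(t_i)f_0(t_i).$$

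Take $F^\circ=[af_0]$, with $\|F^\circ\|^2=o(n)$. Then $|B(y-F^\circ)-\alpha|=o_P(\sqrt n)$.

Let $C^\circ=(k_0(\omega_i^\circ,\omega_l^\circ))_{il}$. Since $\phi_0(\Omega)$ is compact, for each $\varepsilon>0$ both $C^\circ$ and $C_0$ split into a positive matrix of bounded rank and a positive matrix of trace at most $\varepsilon n$. Hence

$$\operatorname{tr}\{C^\circ(I+C^\circ)^{-1}\}=o_P(n),\qquad\log\det(I+C_0)=o_P(n). \tag{A.12}$$

The errors $\epsilon_i$ are independent of $A$ and the $t_i$. Concentration of Gaussian quadratic forms therefore gives $\alpha^TC^\circ(I+C^\circ)^{-1}\alpha=o_P(n)$. This holds uniformly on $\Theta$, by a union bound over a grid of polynomial size.

For $\chi\in V$, write $\chi^\circ=(\chi(\omega_i^\circ))_i$. By Cauchy–Schwarz,

$$(\alpha^T\chi^\circ)^2\le\alpha^TC^\circ(I+C^\circ)^{-1}\alpha\,\big(|\chi^\circ|^2+\|\chi\|^2\big).$$

Since $\phi_0$ is Lipschitz on $\Omega$, (A.10) gives $|\chi-\chi^\circ|\le o_P(1)\|\chi\|$. Together with $B\succeq c_0I$, these bounds show that

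$$|\alpha^T\chi|\le o_P(\sqrt n)\,\mathcal E(\chi)^{1/2}$$

uniformly over $V$. By (A.6), $\chi=\hat F_V-F^\circ$ satisfies $\mathcal E(\chi)=o_P(n)$.

Given $A$, the points $\omega_i^\circ$ are i.i.d. Bound (d) from the proof of Lemma 2.3 applies to them, again uniformly on $\Theta$. It gives $\chi(\omega^\circ)\to0$ at the new point. Since $|\omega-\omega^\circ|=O_P(m^{-1/2})$ and $\|\chi\|=o_P(\sqrt n)$, we also have $\chi(\omega)\to0$. Thus $\hat\mu-a(t)f_0(t)\to0$.

*Step 4: the scale and the likelihood.* The bounds in Step 3 give

$$\hat\xi^2=n^{-1}(y-F^\circ)^T\alpha+o_P(1)=\bar a\xi_0^2/\nu+o_P(1).$$

Functions $\chi\in V$ with $\mathcal E(\chi)\le1$ are uniformly Lipschitz on $\Omega$ and satisfy $\sum_i\chi(\omega_i)^2\le1/c_0$. Every ball of fixed radius around the new $\omega$ contains a diverging number of the $\omega_i$. Hence $\Lambda_V\to0$, and $\hat s^2-\bar a\xi_0^2\to0$.

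Finally, $I+\psi^2C=I+\Gamma+C_0$, and the matrix $(u_iL(t_i,t_l)u_l)_{il}$ is positive with bounded trace. By (A.11) and (A.12), $n^{-1}\log\det(I+\psi^2C)-\log\nu\to0$ uniformly on $\Theta$. Combining this with the limit of $\hat\xi^2$ proves the last assertion. ∎

### Proof of Corollary 2.7

Sufficiency follows from Theorem 2.4, since $p\ge2q$. For necessity, pass to a subsequence on which $2m\log(p/q)/n\to\beta\in(0,\infty]$ and $q/p\to\rho\in[0,1/2]$.

If $\rho>0$, regularity forces $m/n\to\infty$, and Theorem 2.6 applies. If $\rho=0$, Theorem 2.5(i) applies when $\beta<\infty$, and Theorem 2.5(ii) applies when $\beta=\infty$.

In every case there is $\varepsilon>0$ such that all $\hat s_k^2\le(1-\varepsilon)\xi_0^2$ with probability tending to one. Center the stack at $f_0(t)$. Any weak limit of such mixtures is a mixture of at most $K$ normal laws, possibly degenerate, with variances at most $(1-\varepsilon)\xi_0^2$. Its tails are lighter than those of $N(0,\xi_0^2)$, so the stack is not consistent. ∎
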